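# Random Splits: Compact Sum-Product Expressions for Densely Dependent Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a randomized translation that gives small sum-product expressions for probabilistic programs in which every variable depends on all earlier ones. Each variable may be discrete or continuous, and its distribution may depend smoothly on a weighted sum of bounded features of its predecessors. If the squared weights sum to $w$, the expression has size $\exp((1+w)\,\mathrm{polylog})$, whatever the treewidth. It has small relative error on any given event, however rare. Consequently, every Gaussian has an approximating expression whose log-size is nearly linear in its total correlation. For Ising models we obtain size $(n/\varepsilon)^{O(1+w)}$, which is polynomial for all dense mean-field models at any fixed temperature. The dependence on $w$ is optimal up to logarithmic factors in the exponent. Expressions that follow one fixed variable tree can need size $e^{\Omega(\sqrt n)}$ even when $w=O(1)$.

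## 1 Introduction

A probabilistic program can be translated once into a tractable representation and then queried many times. The SPPL system of Saad, Rinard and Mansinghka [1] uses *sum-product expressions*, an extension of sum-product networks [2]. These expressions are closed under conditioning and answer conjunctive queries in linear time. The usefulness of the approach depends on which programs have small expressions.

The usual explanation of small size is conditional independence. SPPL exploits it by factorization and deduplication, and treewidth governs the worst case. SPPL also prohibits multivariate transforms and parameters that are continuous random variables (restrictions R3 and R4 of [1]). Discretization removes these prohibitions, but it leaves the dependence graph intact. When that graph is complete and its weights have no symmetry, there appears to be nothing to factor.

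**Our Work.** We show that such programs can still have small expressions. The relevant quantity is the total *strength* of their dependences, measured as the sum of the squared weights. Each variable may be substantially influenced by the others, and the model may be past a phase transition.

**Construction Overview.** The translation has three steps.

1. Branch on a few linear statistics to remove the dominant directions of dependence.
2. Split the variables in two at random. Delete the dependences that cross the split and double the others.
3. Correct the resulting bias, average over independent splits, and recurse on both sides.

Each side keeps a quarter of the weights, and doubling multiplies their squares by four. Thus the number of variables halves while the expected strength stays the same.

**Trade-offs.** The translation is approximate, although inference on its output is exact. The size is polynomial for Ising models of bounded strength, but only quasi-polynomial for general programs of bounded strength. Strength does not replace treewidth: a long Markov chain has large strength and a small expression. The bounds are asymptotic, and we report no implementation.

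**Key contributions.**

- **A translation for densely dependent programs** (Thm. 4.1), with a guarantee that survives conditioning on rare events (Cor. 4.2).
- **Polynomial-size expressions for dense Ising models**, with arbitrary signs and fields and at any fixed temperature (Thm. 4.3).
- **A size bound for every Gaussian** in terms of its total correlation (Thm. 4.4).
- **Lower bounds** showing that the exponent is nearly optimal (Prop. 5.1) and that using many variable trees is essential (Thm. 5.2).

## 2 Overview

### 2.1 A Dense Ising Model

Let $x\in\{\pm1\}^n$ have unnormalized density
$$F(x)=\exp\Big(\sum_{j<i}J_{ij}x_ix_j+\sum_i h_ix_i\Big),\qquad |J_{ij}|\le \beta/n .$$
A sign vector $\sigma$ splits the variables into $V_+$ and $V_-$. Replacing $J_{ij}$ by $(1+\sigma_i\sigma_j)J_{ij}$ gives a function $F_\sigma$, which is a product of Ising models on $V_+$ and $V_-$. For uniform $\sigma$, the vector $(\sigma_ix_i)_i$ is also uniform. Hence
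$$\mathbb E_\sigma F_\sigma(x)=Z\,F(x),\qquad Z=\mathbb E_\sigma\exp\Big(\sum_{j<i}J_{ij}\sigma_i\sigma_j\Big). \tag{1}$$
The constant $Z$ does not depend on $x$, so Eq. (1) writes $F$ exactly as a sum of $2^n$ products.

After the few large eigenvalues of $J$ are removed, one random term estimates this sum with bounded relative variance. A constant number of terms per node then suffices. The recursion has logarithmic depth, so the expression has polynomial size.

### 2.2 A Fully Connected Generative Program

Now consider the following program, with $|a_{ij}|\le\beta/n$.

```
for i in range(n):
    m = b[i] + sum(a[i][j] * X[j] for j in range(i))
    X[i] ~ truncated_normal(mean=m, sd=1, low=-1, high=1)
```

It violates both R3 and R4. We can still split it, by letting each variable read only the predecessors on its own side, with doubled weights. Averaging over splits now multiplies the density by a factor that depends on $x$. The main technical step (Lemma B.2) cancels this factor with a *nonnegative* correction that needs only a few linear statistics of $x$.

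## 3 Expressions and Additive Networks

Let $n\ge2$. Variable $x_i$ ranges over a measurable space $\mathcal X_i$ with a base measure, and densities are taken with respect to the product of these measures. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

**Sum-Product Expressions.** An *expression* is a rooted acyclic graph with three kinds of nodes:

- A leaf is a nonnegative function of one variable.
- A sum has nonnegative weights and children with the same scope (set of variables).
- A product has two children with disjoint scopes.

Its *size* is the number of nodes and edges. When the leaves are integrable, normalizing from the leaves upward gives an expression built from univariate distributions, mixtures and independent products, as in [1]. For an event $e$, write $S(e)=\int_eS$.

An expression is *structured* if there is one binary tree on the variables such that every product splits its scope as some node of that tree does. Flat mixtures of products, hidden Markov models and latent tree models have this form.

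**Definition 3.1.** An *additive network* of dimension $d$ is a function
$$F(x)=\prod_{i=1}^n\exp\psi_i(x_i,m_i),\qquad m_i=\sum_{j<i}A_{ij}\,\phi_j(x_j)\in\mathbb R^d .$$
Here $A_{ij}\in\mathbb R^{d\times d}$ and $|\phi_j|\le1$. Each $\psi_i(y,\cdot)$ is twice continuously differentiable, with gradient and Hessian of norm at most $1$. The blocks $A_{ij}$ form a strictly block lower-triangular matrix $A$. The *strength* of the network is $w=\|A\|_F^2$.

Other constant bounds on features and derivatives can be absorbed by rescaling $A$. Factors that involve one variable are unrestricted. The definition covers:

- the program of Sec. 2.2;
- logistic and softmax belief networks with bounded discrete or continuous inputs;
- Ising models, with $w=\sum_{j<i}J_{ij}^2$;
- every positive pairwise Markov random field on $q$ states, with $d=q$, one-hot features and $\psi_i(y,m)=m_y+h_i(y)$.

For fixed $d$, weights of order $1/n$ give $w=O(1)$.

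## 4 Translating Additive Networks to Sum-Product Expressions

Throughout, $0<\varepsilon\le1/2$ and implied constants are absolute.

**Theorem 4.1 (Translation).** *Let $F$ be an additive network of dimension $d$ and strength $w$, and put $\Lambda=\log(2nd(1+w)/\varepsilon)$. There is a random expression $S$, always of size at most*
$$\exp\big(O(d\,(w+\Lambda)\,\Lambda^4)\big),$$
*such that*
$$\mathbb E\Big(\frac{S(x)}{F(x)}-1\Big)^2\le\varepsilon^2\qquad\text{for every }x. \tag{2}$$

The proof, in Appx. B, is constructive. It uses singular value decompositions and independent random signs and Gaussians. It never samples from $F$ or runs inference on it.

Since Eq. (2) holds at every point, the translation does not need to know which data will be observed.

**Corollary 4.2 (Conditioning).** *Suppose $S$ satisfies Eq. (2). For every event $e$ with $0<F(e)<\infty$,*
$$\mathbb E\Big(\frac{S(e)}{F(e)}-1\Big)^2\le\varepsilon^2,\qquad \mathbb E\,d_{\rm TV}\big(S(\cdot\mid e),F(\cdot\mid e)\big)\le\varepsilon ,$$
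*where the distance is taken to be $1$ if $S(e)=0$.*

*Proof.* Average Eq. (2) over $x\sim F(\cdot\mid e)$ and apply Jensen's inequality. For the second claim, the distance is at most $\int_e|S-F|/F(e)$. ∎

For Ising models, Eq. (1) makes the correction unnecessary and gives a better bound.

**Theorem 4.3 (Ising models).** *Every Ising model with $w=\sum_{j<i}J_{ij}^2$ and arbitrary fields has a random expression of size $(n/\varepsilon)^{O(1+w)}$ that satisfies Eq. (2).*

Appx. C gives the proof. By Chebyshev's and Hoeffding's inequalities, the median over $O(n)$ independent translations has, with high probability, relative error at most $2\varepsilon$ on all $3^n$ conjunctions of literals at once.

For Gaussians, strength can be replaced by an intrinsic quantity. The *total correlation* $\mathcal C$ of a distribution is its Kullback–Leibler divergence from the product of its marginals.

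**Theorem 4.4 (Gaussians).** *Every nondegenerate Gaussian on $\mathbb R^n$ is within total variation distance $\varepsilon$ of a normalized expression of size*
$$\exp\Big(O\big((1+\mathcal C)\log^6(2n(1+\mathcal C)/\varepsilon)\big)\Big).$$

No sparsity or condition number is assumed. Appx. D gives the proof.

## 5 Lower Bounds

Let $M$ be a symmetric $n\times n$ matrix with zero diagonal, other entries $\pm1$, and $\|M\|\le3\sqrt n$. Random signs give such a matrix for large $n$. Both results below are proved in Appx. E.

**Proposition 5.1.** *For $1\le\beta\le\sqrt n/6$, the Gaussian with covariance $I+\beta M/n$ has $\mathcal C=\Theta(\beta^2)$. Every normalized expression within total variation distance $1/2$ of it has size at least $\frac14e^{2\beta^2/81}$.*

Thus the exponents in Thm. 4.4, and in Thm. 4.1 from which it follows, have the right dependence on $\mathcal C$ and $w$ up to logarithmic factors.

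**Theorem 5.2 (One tree is not enough).** *Let $\gamma$ be uniform on $\{\pm1\}^n$ or standard Gaussian on $\mathbb R^n$, and let $d\mu\propto\exp(x^TMx/2n)\,d\gamma$. There is an absolute $c>0$ such that, for large $n$, every normalized structured expression within total variation distance $c$ of $\mu$ has size at least $e^{c\sqrt n}$.*

The binary model has $w\le1/2$, so it has polynomial-size expressions by Thm. 4.3. The Gaussian has $\mathcal C=O(1)$, so it has quasi-polynomial ones by Thm. 4.4. No choice of a single variable tree comes close.

## 6 Related Work

**Compiling Continuous Programs.** Bit blasting [3] and type-directed discretization [4] reduce continuous programs to discrete inference. Probabilistic integral circuits [5] apply quadrature along a latent hierarchy. Our translation obtains its factorizations from the weakness of individual dependences, and can be applied when the dependence graph is complete.

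**Sum-Product Networks.** Random recursive bipartitions are the architecture of the RAT-SPNs of Peharz et al. [6], whose parameters are fitted to data. Our results give approximation guarantees for expressions built on such partitions. Martens and Medabalimi [7] proved size lower bounds with the decomposition used in Appx. E. Leland and Choi [8] proved hardness results for approximation by probabilistic circuits.

**Mean-Field Decompositions.** Eldan and Gross [9] and Austin [10] approximate low-complexity Gibbs measures by flat mixtures of products, in transportation distance. Thm. 5.2 shows that small flat mixtures cannot achieve this in total variation. Thm. 4.3 shows that deep ones can for dense Ising models.

**Approximate Inference.** Koehler, Lee and Risteski [11] sample from Ising models with few outlying eigenvalues and estimate their partition functions. Separating those eigenvalues is also our first step. The contribution of Thm. 4.3 is an explicit representation that can be reused under conditioning.

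**Borrowed Ideas.** Eq. (1) is the classical duplicate-variables substitution [12]. Controlling variance by averaging inside a recursion follows Karger's estimator for network unreliability [13]. The cosine estimator in Lemma B.2 is the random Fourier feature identity [14].

## 7 Conclusion

Sum-product expressions can be small for programs whose dependence graph is complete. Random splits give a size bound in terms of total dependence strength, and the guarantee is preserved by conditioning. Two questions remain open: whether every additive network of bounded strength and dimension has polynomial-size expressions, and how far strength and treewidth can be combined into one bound.

## A Auxiliary Lemmas

Multiplying an expression by nonnegative univariate functions changes only its leaves. We also need to branch on sums.

**Lemma A.1 (Branching).** *Let $\Gamma$ be a finite abelian group and let $t(x)=\sum_it_i(x_i)$, where $t_i:\mathcal X_i\to\Gamma$. Let $S_g$, for $g\in\Gamma$, be expressions on all the variables, each of size at most $s$. Then $x\mapsto S_{t(x)}(x)$ has an expression of size $O(s|\Gamma|^3)$.*

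*Proof.* Replace each node $v$ of $S_g$ by nodes $v_a$, for $a\in\Gamma$, computing
$$v(x)\,\mathbf 1\Big[\sum_{i\in\mathrm{scope}(v)}t_i(x_i)=a\Big].$$
Leaves are multiplied by indicators, sums are copied, and a product $uv$ becomes $\sum_bu_bv_{a-b}$. Take copy $g$ of the root of $S_g$, and add over $g$. ∎

**Probes.** A *probe* is a linear form $\sum_j\langle c_j,\phi_j(x_j)\rangle$. Suppose its coefficients are at most $e^{O(\Lambda)}$, and round each summand to a fine grid. The rounded sum is determined by a statistic in a cyclic group of order $e^{O(\Lambda)}$. Its error can be made $e^{-C\Lambda}$ for any fixed $C$. For arbitrary coefficients, the same holds for the value modulo $2\pi$. By Lemma A.1, branching on $k$ rounded probes multiplies size by $e^{O(k\Lambda)}$.

**Lemma A.2.** *Let $\xi$ have independent entries that are uniform signs or standard Gaussians.*

1. *If $\theta\ge0$ and $4\theta\|B\|^2\le1$, then $\mathbb E\,e^{\theta|B\xi|^2}\le e^{2\theta\|B\|_F^2}$.*
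2. *If $J$ is symmetric with zero diagonal and $\|J\|\le1/8$, then $1\le\mathbb E\,e^{\xi^TJ\xi}\le e^{16\|J\|_F^2}$.*

*Proof.* (1) Let $g$ be a standard Gaussian vector, and let $s_k$ be the singular values of $B$. Then
$$\mathbb E\,e^{\theta|B\xi|^2}=\mathbb E\,e^{\sqrt{2\theta}\langle g,B\xi\rangle}\le\mathbb E\,e^{\theta|B^Tg|^2}=\prod_k(1-2\theta s_k^2)^{-1/2}\le e^{2\theta\|B\|_F^2}.$$

(2) The lower bound is Jensen's inequality. For a uniformly random index set $T$, we have $\xi^TJ\xi=4\,\mathbb E_T[\xi_T^TJ_{T,T^c}\xi_{T^c}]$. Apply Jensen's inequality in $T$ and average over $\xi_T$. This gives the upper bound $\mathbb E\,e^{8|J_{T,T^c}\xi_{T^c}|^2}$. Now use (1). ∎

We also use the bounded differences inequality [15]. If $f$ is a function of independent variables and changing variable $i$ changes $f$ by at most $c_i$, then
$$\mathbb E\,e^{\kappa(f-\mathbb Ef)}\le e^{\kappa^2\sum c_i^2/8},\qquad \Pr[f-\mathbb Ef>t]\le e^{-2t^2/\sum c_i^2}. \tag{3}$$

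## B Translating Additive Networks

Fix a sufficiently large absolute constant $C_0$, and set
$$W=2(w+1),\quad L=\lceil\log_{3/2}n\rceil,\quad \delta=\frac{\varepsilon}{C_0n},\quad K=13W+2\log\frac1\delta,\quad \theta=\frac{W}{64L^2K}.$$
Thus $L=O(\Lambda)$ and $K=O(w+\Lambda)$. We consider networks on subsets $V$ of the variables whose matrices satisfy $\|A\|_F^2\le W$. Let $r_i(A)$ be the sum of the squared entries in block row $i$ and block column $i$.

### B.1 Removing the Dominant Directions

**Lemma B.1.** *There is a strictly block lower-triangular $A'$ with*
$$\|A'\|_F\le\|A\|_F,\qquad \|A'\|\le\tfrac18,\qquad \max_ir_i(A')\le\theta,\qquad \operatorname{rank}(A-A')=O(dKL^2).$$

*Proof.* Repeatedly halving the ordered set $V$ partitions the strict lower triangle into rectangles at no more than $L$ levels. Rectangles at one level have disjoint rows and disjoint columns. Apply the following operations while either is possible.

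- If $r_i>\theta$, set block row and column $i$ to zero. The change has rank at most $2d$ and lowers the squared Frobenius norm by more than $\theta$.
- If a rectangle has a singular value above $1/(8L)$, subtract that singular term from the rectangle. The change has rank one and lowers the squared Frobenius norm by more than $1/(64L^2)$.

The total rank is at most $2dW/\theta+64L^2W=O(dKL^2)$. At the end, each level has operator norm at most $1/(8L)$. ∎

By the singular value decomposition, $\operatorname{rank}(A-A')$ probes determine the vector $(A-A')\phi(x)$. Branch on their rounded values, and absorb the resulting vector into the second arguments of the $\psi_i$. Each branch is an additive network with matrix $A'$. Since the $\psi_i$ are 1-Lipschitz, the branch selected by $x$ has value within a factor $e^{\pm\delta}$ of $F(x)$. We call this step *cleaning*.

### B.2 Correcting a Random Split

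For $\sigma\in\{\pm1\}^V$, define
$$D_i=\sum_{j<i}\sigma_jA_{ij}\phi_j(x_j),\qquad F_\sigma(x)=\prod_{i\in V}\exp\psi_i(x_i,m_i+\sigma_iD_i).$$
Since $m_i+\sigma_iD_i=\sum_{j<i}(1+\sigma_i\sigma_j)A_{ij}\phi_j(x_j)$, the function $F_\sigma$ is a product of additive networks on $V_+$ and $V_-$. Their matrices are the restrictions of $2A$.

**Lemma B.2.** *Suppose $\|A\|\le1/8$ and $\|A\|_F^2\le W$, and let $\sigma$ be uniform. There is a function $G\ge0$, depending on $\sigma$ and on further randomness, with the following properties.*

1. *Multiplying an expression by $G$ multiplies its size by $e^{O(K(d+\Lambda)\Lambda)}$.*
2. *For every $x$, the ratio $\rho=F_\sigma(x)G(x)/F(x)$ satisfies $\mathbb E\rho=1+O(\delta)$ and $\mathbb E\rho^2\le4e^{13W}$.*

*Proof.* Fix $x$, and put $U=\sum_i|D_i|^2$.

**An exact correction.** Define
$$R_i^{\pm}=\exp\big(\psi_i(x_i,m_i\pm D_i)-\psi_i(x_i,m_i)\big),\qquad \bar R_i=\frac{R_i^++R_i^-}{2},\qquad P=\prod_i\frac{R_i^{\sigma_i}}{\bar R_i}.$$
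The $i$th factor of $P$ equals $1+\sigma_it_i$, where $t_i=\tanh\big(\frac12\log(R_i^+/R_i^-)\big)$. The number $t_i$ depends only on earlier signs, and $|t_i|\le\min(1,|D_i|)$. Given the earlier signs, this factor has mean $1$ and fourth moment $1+6t_i^2+t_i^4\le e^{7|D_i|^2}$. Hence
$$\mathbb EP=1,\qquad \mathbb E[P^4e^{-7U}]\le1 .$$

The vector $D$ equals $B\sigma$, where $B$ is $A$ times the block-diagonal matrix with blocks $\phi_j(x_j)$. So $\|B\|\le1/8$ and $\|B\|_F^2\le W$. Lemma A.2 gives $\mathbb Ee^{13U}\le e^{26W}$. Two applications of Cauchy–Schwarz then give
$$\mathbb E[P^2e^{3U}]\le e^{13W},\qquad \mathbb E\big[Pe^U\mathbf 1[U>K]\big]\le e^{(13W-K)/2}=\delta . \tag{4}$$

By Taylor's theorem, $\log R_i^\pm=\pm a+b_\pm$ with $|a|\le|D_i|$ and $|b_\pm|\le|D_i|^2/2$. It follows that $e^{-|D_i|^2/2}\le\bar R_i\le e^{|D_i|^2}$. Therefore
$$y_i:=|D_i|^2-\log\bar R_i\in\big[0,\tfrac32|D_i|^2\big],\qquad P=\frac{F_\sigma(x)}{F(x)}\cdot e^{\sum_iy_i}\cdot e^{-U}. \tag{5}$$
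We approximate the last two factors separately.

**The factor $e^{\sum y_i}$.** The number $y_i$ is a function of $x_i$ and the $2d$ probes $(m_i,D_i)$. On their range, its Lipschitz constant in the probes is $e^{O(\Lambda)}$. Evaluating it at the rounded probes gives $\tilde y_i\ge0$ with $\sum_i|\tilde y_i-y_i|\le\delta$. Set
$$G_1=\sum_{T\subseteq V,\ |T|\le5K}\ \prod_{i\in T}(e^{\tilde y_i}-1).$$
Then $G_1=e^{\sum\tilde y_i}\Pr[H\le5K]$, where $H$ is a sum of independent Bernoulli variables with means $1-e^{-\tilde y_i}$. In particular, $G_1\le2e^{\sum y_i}$ always. If $U\le K$, then $\mathbb EH\le2K$, so
$$\Pr[H>5K]\le 2^{-5K}\,\mathbb E2^H\le 2^{-5K}e^{2K}\le\delta.$$
In that case $G_1=(1+O(\delta))e^{\sum y_i}$.

**The factor $e^{-U}$.** Let $k=\lceil CK\Lambda\rceil$ for a large constant $C$. Draw independent standard Gaussian vectors $g_1,\dots,g_k$, and put $z_a=\sqrt{2/k}\,\langle g_a,D\rangle$. Each $z_a$ is a probe. Let $\tilde z_a$ approximate it modulo $2\pi$ to within $\delta/k$, and set
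$$G_2=\prod_{a=1}^k\max(0,\cos\tilde z_a)\in[0,1].$$
Given $\sigma$, the $z_a$ are independent $N(0,2U/k)$ variables, so $\mathbb E\cos z_a=e^{-U/k}$. If $U\le K$, this mean is at least $1/2$. Taking the positive part changes it by at most
$$\Pr[|z_a|>\pi/2]\le2e^{-k/(2K)}\le\delta/k .$$
Thus $\mathbb E[G_2\mid\sigma]=(1+O(\delta))e^{-U}$ when $U\le K$.

**Combining the factors.** Put $G=G_1G_2$. By Eq. (5), $\rho\le2Pe^U$ always, and $\mathbb E[\rho\mid\sigma]=(1+O(\delta))P$ when $U\le K$. Together with $\mathbb EP=1$ and Eq. (4), this proves (2).

For (1), there are at most $(n+1)^{5K}$ sets $T$. For each one, branch on the at most $10dK+k$ probes that its term uses. Within a branch, $G_2$ is constant and each $e^{\tilde y_i}-1$ is a bounded nonnegative function of $x_i$ alone. Apply Lemma A.1 and add over $T$. ∎

### B.3 Proof of Theorem 4.1

We translate recursively. A network at depth $\ell$ will satisfy
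$$|V|\le(2/3)^\ell n,\qquad \|A\|_F^2\le\tfrac W2(1+\ell/L).$$
The depth is therefore at most $L$, and every matrix has $\|A\|_F^2\le W$.

**Construction.** If $|V|\le18K$, clean with $A'=0$. This uses at most $18dK$ probes and leaves a product of leaves in each branch.

Otherwise, clean using Lemma B.1. Call a split *admissible* if both sides have at most $2|V|/3$ variables and strength at most $\|A'\|_F^2+W/(2L)$. In each branch, draw $N=\lceil64e^{13W}/\varepsilon^2\rceil$ independent pairs $(\sigma_a,G_a)$ from Lemma B.2. For each admissible split, translate the two sides independently, obtaining $S_a^+$ and $S_a^-$. Return
$$\frac1N\sum_{a\text{ admissible}}G_a\,S_a^+\,S_a^- .$$

**Inadmissible splits.** By Eq. (3), the condition on the number of variables fails with probability at most $2e^{-|V|/18}\le2e^{-K}$.

The strength of either side has mean $\|A'\|_F^2$. Changing $\sigma_i$ changes it by at most $4r_i(A')$, and $\sum_i(4r_i)^2\le32\theta W$. By Eq. (3), it exceeds its limit with probability at most $e^{-W/(64\theta L^2)}=e^{-K}$.

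By Cauchy–Schwarz, discarding inadmissible splits changes $\mathbb E\rho$ by at most $(4e^{13W}\cdot4e^{-K})^{1/2}=O(\delta)$.

**Error.** Fix $x$, and let $Y$ be the ratio of a returned expression to the network it translates. At a terminal node, $Y\in[e^{-\delta},e^{\delta}]$. At any other node,
$$Y=\frac cN\sum_{a=1}^N\mathbf 1[a\text{ admissible}]\,\rho_aY_a^+Y_a^-,$$
where the deterministic number $c\in[e^{-\delta},e^\delta]$ comes from cleaning. The summands are independent. Given $(\sigma_a,G_a)$, the variables $Y_a^+$ and $Y_a^-$ are independent.

Induction gives $|\log\mathbb EY|\le C'\delta(2|V|-1)$ for an absolute constant $C'$. For large $C_0$, it follows that $|\mathbb EY-1|\le\varepsilon/2$ at every node.

Assume inductively that the children have second moments at most $2$. Then
$$\operatorname{Var}Y\le\frac{2\cdot4e^{13W}\cdot4}{N}\le\frac{\varepsilon^2}2 .$$
Thus $\mathbb EY^2\le(1+\varepsilon/2)^2+\varepsilon^2/2\le2$, which closes the induction. At the root, $\mathbb E(Y-1)^2\le\varepsilon^2$.

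**Size.** At each level, cleaning costs a factor $e^{O(dKL^2\Lambda)}$, averaging costs $O(N)$, and correction costs $e^{O(K(d+\Lambda)\Lambda)}$. Over all levels, the size is $e^{O(dK\Lambda^4)}$. ∎

## C Translating Ising Models

If $w\ge n$, enumeration proves Thm. 4.3. So assume $w<n$. Put $\Lambda=\log(n/\varepsilon)$, $L=\lceil\log_2n\rceil$ and $\lambda=2^{14}(L+\Lambda)$. Write $F(x)=\exp(\frac12x^TJx+\langle h,x\rangle)$, with $J$ symmetric and of zero diagonal.

To obtain polynomial size, we charge all cleaning along a path to one potential:
$$\Psi(J)=\sum_i\varphi(\lambda r_i),\qquad r_i=\sum_jJ_{ij}^2,\qquad \varphi(s)=1-e^{-s}.$$
Initially $\Psi\le2\lambda w$.

**Cleaning.** Apply the following operations while either is possible, giving priority to the first.

- If $r_i>1/\lambda$, branch on $x_i$, absorb its interactions into the fields, and set row and column $i$ to zero. The variable stays in the scope. This costs a constant factor in size and lowers $\Psi$ by at least $1/2$.
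- If $J$ has a unit eigenvector $u$ with eigenvalue $\alpha$, where $|\alpha|>1/8$, subtract $\alpha uu^T$. Implement the factor $e^{\alpha\langle u,x\rangle^2/2}$ with one probe. Then set the diagonal to zero, which changes the density by a known constant.

The second operation costs a factor $e^{O(\Lambda)}$. Since $(J-\alpha uu^T)^2=J^2-\alpha^2uu^T$, it lowers each $r_i$ by at least $\alpha^2u_i^2$. As $\varphi'\ge1/e$ on $[0,1]$, it lowers $\Psi$ by at least $\lambda/(64e)$.

Cleaning that lowers $\Psi$ by $\Delta$ therefore costs a factor $e^{O(\Delta)}$. Afterwards $\|J\|\le1/8$ and all $\lambda r_i\le1$. Since $\varphi(s)\ge s/2$ on $[0,1]$, we also have $\|J\|_F^2\le2\Psi/\lambda$.

**Construction and error.** At depth $L$, enumerate the scope. At a smaller depth, clean, and then average $N=\lceil4e^{32\Psi/\lambda}\rceil$ independent terms $F_\sigma/Z$ from Eq. (1), translating both sides recursively. The branches created by cleaning share one matrix, so we use the same random splits in all of them. An empty scope contributes the constant $1$.

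First ignore rounding. For $\rho=F_\sigma(x)/(ZF(x))$, Eq. (1) gives $\mathbb E\rho=1$. Jensen's inequality gives $Z\ge1$, and then Lemma A.2 gives $\mathbb E\rho^2\le e^{32\Psi/\lambda}$. By induction, the ratio $Y$ of an expression to its target satisfies
$$\mathbb EY=1,\qquad \mathbb EY^2\le1+4\,\mathbb E\rho^2/N\le2 .$$

Average $\lceil8/\varepsilon^2\rceil$ independent translations. Every matrix encountered has Frobenius norm at most $2^L\sqrt{2w}$. Each term of the fully expanded expression thus involves $e^{O(\Lambda)}$ probes. Precision $e^{-O(\Lambda)}$ therefore suffices to change each term by a factor within $e^{\pm\varepsilon/10}$. The resulting mean squared relative error is at most $\varepsilon^2/4$.

**A supermartingale.** Let $J$ be clean, and let $\Psi'$ be the potential of $2J$ restricted to $V_+$. By concavity of $\varphi$,
$$\mathbb E\Psi'\le\sum_i\tfrac12\varphi(2\lambda r_i)=\Psi-\tfrac12\sum_i\varphi(\lambda r_i)^2\le\Psi-\tfrac18\sum_i(\lambda r_i)^2 .$$
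Changing $\sigma_i$ changes its own term of $\Psi'$ by at most $4\lambda r_i$. It changes the other terms by at most $4\lambda r_i$ in total. Eq. (3) with $\kappa=1/64$ now gives
$$\mathbb E\,e^{\Psi'/64}\le e^{\Psi/64}. \tag{6}$$

Along a path in the recursion tree, let $\Phi_\ell$ be the potential at depth $\ell$ plus all decreases due to cleaning so far. Let $\Phi^*=\max_\ell\Phi_\ell$, and let $V_L$ be the final scope.

Consider the path that always takes the plus side of the first split. On it, $e^{\Phi_\ell/64}$ is a supermartingale by Eq. (6). The maximal inequality gives
$$\Pr[\Phi^*>2\lambda w+t]\le e^{-t/64}.$$
Also $|V_L|$ is binomial with mean at most $1$, so $\mathbb Ee^{|V_L|}=O(1)$.

**Size.** Give each root-to-leaf path the weight $f=\exp(\Phi^*/512+|V_L|/2)$. The $2N$ children of a node have the same marginal distribution. Along any path,
$$\prod_\ell2N_\ell\le10^Le^{32L\Phi^*/\lambda}\le10^Le^{\Phi^*/512}.$$
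Consequently, with the second expectation taken on the distinguished path,
$$\mathbb E\sum_{\rm paths}f\le10^L\,\mathbb E\,e^{\Phi^*/256+|V_L|/2}\le e^{O((1+w)\Lambda)} .$$
The last step uses Cauchy–Schwarz and the two bounds above.

By Markov's inequality, with probability at least $1-\varepsilon^2/2$ the total weight in all the translations is $e^{O((1+w)\Lambda)}$. On this event, the number of paths has the same bound, and $\Phi^*+|V_L|=O((1+w)\Lambda)$ on every path. The size is then at most
$$\sum_{\rm paths}e^{O(L+\Phi^*+|V_L|)}=e^{O((1+w)\Lambda)}.$$
Outside this event, return the zero expression. This adds at most $\varepsilon^2/2$ to the mean squared relative error, and proves Thm. 4.3. ∎

## D Translating Gaussians

Expressions are closed under univariate affine maps. We may therefore assume that the mean is zero and the covariance $\Sigma$ has unit diagonal. Then
$$\mathcal C=\tfrac12\sum_s(s-1-\log s),$$
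where $s$ runs over the eigenvalues of $\Sigma$. Put $\Lambda=\log(2n(1+\mathcal C)/\varepsilon)$.

Write $\Sigma^{-1}=I+J+J'$, where $J'=\sum_{s<1/2}(1/s-1)u_su_s^T$ and the $u_s$ are unit eigenvectors. We use two elementary inequalities:
$$(1/s-1)^2\le6(s-1-\log s)\quad(s\ge\tfrac12),\qquad \log(1/s)\le4(s-1-\log s)\quad(s<\tfrac12).$$
They give $\|J\|_F^2\le12\mathcal C$ and $\sum_{s<1/2}\log(1/s)\le8\mathcal C$. In particular, $\operatorname{rank}J'\le12\mathcal C$.

Restrict to the box $|x_i|\le b=\sqrt{2\log(2n/\varepsilon)}$, which loses probability at most $\varepsilon$. On this box, $\exp(-\frac12x^T(I+J)x)$ is an additive network with
$$\phi_j(y)=y/b,\qquad A_{ij}=-b^2J_{ij},\qquad \psi_i(y,m)=ym/b-\tfrac12(1+J_{ii})y^2 .$$
Its strength is $O(\mathcal C\Lambda^2)$. Thm. 4.1 translates it with size $e^{O((1+\mathcal C)\Lambda^6)}$.

It remains to multiply by $\exp(-\frac12x^TJ'x)$. For each $s<1/2$, round the summands of $\langle u_s,x\rangle$ to multiples of $se^{-C\Lambda}$, with $C$ a large constant. The rounded sums determine this factor to within $e^{\pm\varepsilon}$. They fit in a group of order
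$$\prod_{s<1/2}e^{O(\Lambda)}/s=e^{O(\mathcal C\Lambda)},$$
so Lemma A.1 applies.

The resulting expression satisfies Eq. (2) on the box, with $O(\varepsilon)$ in place of $\varepsilon$. By Cor. 4.2, some realization is within total variation distance $O(\varepsilon)$ of the Gaussian. Rescaling $\varepsilon$ proves Thm. 4.4. ∎

## E Proofs of the Lower Bounds

Call a set $T$ of variables *balanced* if $n/3\le|T|\le2n/3$. Sample from a normalized expression of size $s$ top-down, following the larger child at each product. Stop at the first node whose scope has at most $2n/3$ variables. That scope $T$ is balanced. Given the node, $x_T$ is independent of the other variables.

The distribution is therefore a mixture $\sum_a\alpha_a\nu_a$ of at most $s$ laws, each a product across a balanced set [7]. For a structured expression, breaking ties consistently makes this set the same for every $a$.

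### E.1 Proof of Proposition 5.1

The eigenvalues of $\Sigma=I+\beta M/n$ lie in $[1/2,3/2]$. Hence $\mathcal C=\Theta(\|\Sigma-I\|_F^2)=\Theta(\beta^2)$. For balanced $T$, the canonical correlations $\rho_j$ between $x_T$ and $x_{T^c}$ satisfy
$$\sum_j\rho_j^2=\big\|\Sigma_{TT}^{-1/2}\Sigma_{TT^c}\Sigma_{T^cT^c}^{-1/2}\big\|_F^2\ge\tfrac49\cdot\tfrac29\beta^2 .$$

Let $p$ be the Gaussian density. Its Hellinger affinity $\int\sqrt{p\,\nu}$ with a law $\nu$ that is a product across $T$ is at most the top singular value of the kernel $\sqrt{p(x_T,x_{T^c})}$.

After linear changes of variables on each side, $p$ is a product of bivariate normals with correlations $\rho_j$ and of independent coordinates. By Mehler's formula, pair $j$ has top singular value $\sqrt{1-t_j^2}$, where $t_j\in[0,1)$ and $\rho_j=2t_j/(1+t_j^2)$. Since $t_j\ge\rho_j/2$, the affinity is at most $e^{-\sum\rho_j^2/8}\le e^{-\beta^2/81}$.

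The affinity of $p$ with the mixture is at least $1-d_{\rm TV}\ge1/2$. It is also at most $\sum_a\sqrt{\alpha_a}\,e^{-\beta^2/81}\le\sqrt s\,e^{-\beta^2/81}$. ∎

### E.2 Proof of Theorem 5.2

Suppose $\nu$ is a mixture of at most $e^k$ products across one balanced set $T$, where $k=c\sqrt n$, and suppose $d_{\rm TV}(\nu,\mu)\le c$. Implied constants below do not depend on $c$. Put
$$B=M_{T,T^c}/n,\qquad Q=x_T^TBx_{T^c},\qquad Q'=x^TMx/2n-Q .$$
Then $\|B\|\le3/\sqrt n$ and $\|B\|_F^2\in[2/9,1/4]$. We show that $Q$ has positive mean under $\mu$, and that $\nu$ cannot reproduce this.

**The target.** For large $n$, Lemma A.2 bounds all fixed exponential moments of $Q$ and $Q'$ under $\gamma$. Thus $d\mu/d\gamma$ is bounded in $L^2(\gamma)$, and $\mathbb E_\mu Q^2=O(1)$. Also $\mathbb E_\gamma|Q|=\Omega(1)$, since the second moment of $Q$ is at least $2/9$ and its fourth moment is bounded.

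Negating $x_T$ negates $Q$ and preserves $Q'$. Therefore
$$\mathbb E_\gamma[Qe^{Q+Q'}]=\mathbb E_\gamma[Q\sinh(Q)e^{Q'}]\ge\mathbb E_\gamma[Q^2e^{Q'}]\ge\frac{(\mathbb E_\gamma|Q|)^2}{\mathbb E_\gamma e^{-Q'}} .$$
It follows that $\mathbb E_\mu Q\ge c_1$ for an absolute $c_1>0$.

**Truncating the mixture.** From each factor of each component of $\nu$, remove its singular part and the part where its density relative to $\gamma$ exceeds $e^{2k}$. Call the resulting measure $\nu'$. The removed mass lies in a set of $\gamma$-measure at most $2e^{-k}$, and hence of $\mu$-measure $o(1)$. That mass is at most $c+o(1)$, so $\|\mu-\nu'\|_1\le3c+o(1)$.

Let $\pi$ be one truncated factor. It has mass at most $1$ and density at most $e^{2k}$. Let $f$ be a polynomial of degree $j\le2$. Hölder's inequality and hypercontractivity [16, Chs. 9 and 11] give
$$\int|f|\,d\pi\le e\,\|f\|_{L^{2k}(\gamma)}\le e\,(2k)^{j/2}\|f\|_{L^2(\gamma)} .$$
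Hence the first-moment vector of $\pi$ has norm $O(\sqrt k)$. Its second-moment matrix is $aI+E$, with $0\le a\le1$ and $\|E\|_F=O(k)$. Applying this to both factors of every component yields
$$\Big|\int Q\,d\nu'\Big|=O(k\|B\|)=O(c),\qquad \int Q^2\,d\nu'\le\big(\|B\|_F+O(k\|B\|)\big)^2=O(1).$$

Finally, by Cauchy–Schwarz,
$$c_1-O(c)\le\int Q\,d(\mu-\nu')\le\|\mu-\nu'\|_1^{1/2}\Big(\int Q^2\,d(\mu+\nu')\Big)^{1/2}=O(\sqrt c)+o(1).$$
This is a contradiction for sufficiently small $c$ and large $n$. ∎
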